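# Optimal gain of hierarchical two-part MDL codes for multinomial distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boullé computed the gain of a two-group hierarchical code over the enumerative code for $n$ occurrences of $m$ outcomes. We suggest an ordered hierarchical code that strictly improves the leading term of this gain, and show that no code can guarantee more. We then extend the result from two groups to arbitrary data. On every data set, the ordered code is as short as any code that rewards unbalanced counts, up to $O(\min(m^{1/5},n^{1/6})\log^2(n+m))$ nats. These competitors include hierarchical enumerative codes of any depth, the Normalized Maximum Likelihood (NML) code and the layered simplex codes of positive depth. Neither exponent can be lowered.

## 1 Introduction

Word counts, traffic records and the cells of a fine histogram give rise to multinomial data with many outcomes, a few of which account for most occurrences. When models of such data are selected by the Minimum Description Length (MDL) principle (Grünwald, 2007), the cost of describing the counts limits how detailed a model can be.

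Boullé (2018) reduces this cost by splitting the outcomes into two groups. His main result, Theorem 2 of that paper, gives the resulting change in code length when a proportion $\beta$ of the outcomes holds a proportion $\alpha$ of the occurrences. It does not say whether this gain is the best possible. Deeper hierarchies and the form of the best partition are left as open questions.

Other codes for large alphabets adapt a Dirichlet parameter (Hutter, 2013) or treat the counts as independent variables (Yang and Barron, 2017). Recently, Feder et al. (2026) proposed layered simplex priors and proved their first-order optimality on Zipf sources. One can also encode the multiset of the counts first (Orlitsky et al., 2004; Peixoto, 2017). This competes with every label-invariant code, but the overhead is of order $\sqrt n$ for large $m$, and more than linear in $m$ when $n\gg m^2$. For patterns of i.i.d. sources, which form a different comparison class, the regret is $n^{1/3}$ up to logarithmic factors (Acharya et al., 2013).

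In this paper, we obtain the optimal form of Boullé's theorem, with an explicit gain $I(\alpha,\beta)$ and a converse that holds for all codes. We then determine, for each data set, the best gain available to any code that is monotone for majorization, and show that one two-part code nearly attains it on all data sets at once.

Section 2 recalls the existing codes. Section 3 defines the ordered code and states the results, and Section 4 concludes. Appendix A contains the proofs.

## 2 Codes for multinomial distributions

Let $n\ge1$, $m\ge2$, $\mathbb N=\{0,1,\dots\}$ and $\lambda=\log(n+m)$. Logarithms are natural. We write $H$ for entropy and $KL$ for the Kullback-Leibler divergence. As their argument, a number in $[0,1]$ stands for a Bernoulli law.

### 2.1 Enumerative and hierarchical two-part MDL

Let $\mathcal C$ be the set of count vectors $c\in\mathbb N^m$ with sum $n$. A sequence is encoded by its count vector, then by its index among the $n!/\prod_jc_j!$ sequences with these counts. All the methods considered here can be written with this same second part. A *code* therefore means a function $L$ on $\mathcal C$ with $\sum_ce^{-L(c)}\le1$.

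The enumerative code has constant length $\log|\mathcal C|=\log\binom{n+m-1}{m-1}$. For two groups with $m^A,m^B$ outcomes and $n^A,n^B$ occurrences, the hierarchical code has length

$$\ell+\log(n+1)+\log\binom{n^A+m^A-1}{m^A-1}+\log\binom{n^B+m^B-1}{m^B-1}.\tag{1}$$

The cost $\ell$ of the partition is $(m-1)\log2$ in the version $L^H$, and $\log\frac m2+\log\binom m{m^A}$ in the version $L^{H'}$. Put $\alpha=n^A/n$ and $\beta=m^A/m$. Theorems 1 and 2 of Boullé (2018) give

$$\begin{aligned}L^H-\log|\mathcal C|&=m\big(\log2-KL(\beta\|\alpha)\big)+O(\log m+m^2/n),\\ L^{H'}-\log|\mathcal C|&=m\big(H(\beta)-KL(\beta\|\alpha)\big)+O(\log m+m^2/n).\end{aligned}\tag{2}$$

### 2.2 Monotone codes

For a tuple $y$ and $t\in\mathbb N$, put $F_y(t)=\sum_j\min(y_j,t)$. A vector $c'\in\mathcal C$ *majorizes* $c\in\mathcal C$ if, for each $k$, the sum of its $k$ largest entries is at least the corresponding sum for $c$. Each of the following conditions is equivalent to this one (Marshall et al., 2011):

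- $F_{c'}\le F_c$ on $\mathbb N$;
- $c$ is a convex combination of permutations of $c'$;
- $c'$ is obtained from $c$ by permutations and by moves of one occurrence from an outcome to another that is at least as frequent.

Let $U(c)\subset\mathcal C$ be the set of vectors that majorize $c$. We call a code *monotone* if $L(c')\le L(c)$ whenever $c'\in U(c)$, so that more unbalanced counts never cost more. By Kraft's inequality, such a code satisfies

$$L(c)\ge\log|U(c)|\quad\text{for all }c.\tag{3}$$

**Proposition 1.** *The following codes are monotone, as are their mixtures and two-part combinations.*

1. *The enumerative code, the codes $L^H$ and $L^{H'}$ with the best partition, and their extension to trees of any shape under any label-invariant prior on trees.*
2. *The standard NML code.*
3. *Every Bayes mixture with a symmetric convex prior density. This includes the symmetric Dirichlet priors with parameter at most $1$ and the layered simplex priors of every positive depth.*

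*Proof.* See Appendix A.1. □

## 3 Ordered hierarchical multinomial distributions

For fixed $m^A$, formula (1) is concave in $n^A$. Its minimum is thus reached when $A$ consists of the most frequent or of the least frequent outcomes. This argument, standard for partitioning problems (Chakravarty et al., 1985), proves the assumption made in Section 3.6.2 of Boullé (2018). It also shows that (1) is wasteful: it reserves code words for groups whose counts interlace, and these words are never needed.

### 3.1 Ordered enumerative two-part MDL

Choose integer thresholds $0=t_1<\dots<t_K<t_{K+1}=n+1$. Group $k$ consists of the outcomes $j$ with $t_k\le c_j<t_{k+1}$, and may be empty. Let $m_k$ be its size and $N_k$ its total count.

The *cell* of $c$ is the set of vectors with the same values of $(m_k,N_k)$ for these thresholds. It has $\frac{m!}{\prod_km_k!}\prod_kW_k$ elements, where $W_k$ counts the $m_k$-tuples in $[t_k,t_{k+1})$ with sum $N_k$. For an empty group $W_k=1$. Otherwise, with $w=t_{k+1}-t_k$ and $R=N_k-m_kt_k$, inclusion-exclusion gives

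$$W_k=\sum_{0\le i\le R/w}(-1)^i\binom{m_k}i\binom{R-iw+m_k-1}{m_k-1}.$$

A threshold $t\in\{1,\dots,n\}$ is encoded with length

$$\tau(t)=\min\{\log(v^2(v+1)) : u,v\in\mathbb N,\ 1\le u\le v,\ t=\lceil nu/v\rceil\}.$$

We have $\sum_te^{-\tau(t)}\le\sum_v\frac1{v(v+1)}=1$ and $\tau(t)\le3\lambda$.

We encode $K$, then $(t_k,m_k,N_k)$ for $k\ge2$, and finally the index of $c$ in its cell. Using the best thresholds defines the *ordered code*

$$L^O(c)=\min\Big\{K\log2+\sum_{k=2}^K\big(\tau(t_k)+\log(m+1)+\log(n+1)\big)+\log|\mathrm{cell}|\Big\}.\tag{4}$$

The terms before $\log|\mathrm{cell}|$ form the *header*, whose length is at most $6K\lambda$. Let

$$\delta(c)=L^O(c)-\log|\mathcal C|$$

be the difference of enumerative parameter complexity with respect to the enumerative code. Taking $K=1$ shows that $\delta(c)\le\log2$ for all $c$.

### 3.2 Asymptotic difference of code length

Let $0<\beta<\alpha<1$, with $\beta m$ an integer. The case $\alpha<\beta$ follows by exchanging the groups. Let $\mathcal A\subset\mathcal C$ be the set of vectors in which some $\beta m$ outcomes hold at least $\alpha n$ occurrences. Define

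$$\begin{aligned}G(s)&=-\log(1-s\alpha)+(1-s\beta)\log(1-s\beta)+s\beta\log\big(\beta(1-s)\big),\\ I(\alpha,\beta)&=\max_{0\le s<1}G(s).\end{aligned}\tag{5}$$

**Theorem 1.**

*(a) For $n\ge m$, uniformly for $(\alpha,\beta)$ in a compact subset of $\{0<\beta<\alpha<1\}$,*

$$\max_{c\in\mathcal A}\delta(c)=-mI(\alpha,\beta)+O(\log m+m^2/n).$$

*Moreover, every code $L$ satisfies*

$$\max_{c\in\mathcal A}L(c)-\log|\mathcal C|\ge-mI(\alpha,\beta)-O(\log m+m^2/n).$$

*(b) We always have $I(\alpha,\beta)>KL(\beta\|\alpha)-H(\beta)$. Also, $I(\alpha,\beta)>0$ if and only if $\alpha>\beta(1+\log\frac1\beta)$.*

*(c) For all $n$ and $m$ and every code $L$, $\max_{\mathcal A}L^O\le\max_{\mathcal A}L+18\lambda$.*

*Proof.* See Appendix A.2. □

The ordered code thus improves both lines of (2) by a term linear in $m$, and its leading term is optimal. For $\alpha=1/2$, the code $L^{H'}$ gains when $\beta$ is below about $0.11$. The ordered code gains up to $\beta\approx0.187$, and no code can guarantee a gain linear in $m$ beyond that value. The table gives some leading coefficients in nats per outcome, where negative values are gains.

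| $(\alpha,\beta)$ | $L^H$ | $L^{H'}$ | $L^O$, worst case |
|---|---|---|---|
| $(0.5,\ 0.15)$ | $+0.42$ | $+0.15$ | $-0.02$ |
| $(0.5,\ 0.11)$ | $+0.35$ | $0.00$ | $-0.09$ |
| $(0.8,\ 0.2)$ | $-0.14$ | $-0.33$ | $-0.41$ |

### 3.3 Non-asymptotic difference of code length

The pair $(\alpha,\beta)$ records only one aspect of the imbalance of the counts. We now use the whole vector.

A law $p$ on $\mathbb N$ is *log-convex* if it is positive and $\log p$ is convex. For a tuple $y$, write $p(y)=\prod_jp(y_j)$. Define

$$\Lambda(c)=\min_{p\ \text{log-convex}}\ \log\frac1{p(c)},\qquad r(c)=\min\big(m_+^{1/5},\,n^{1/6}\big),$$

where $m_+\le m$ is the number of nonzero counts. Lemma 2 below shows that the minimum is attained by a law $\hat p$ with mean $n/m$, and that $\Lambda(c)=mH(\hat p)$.

**Theorem 2.** *There is an absolute constant $C$ such that, for all $n$ and $m$, every $c\in\mathcal C$ and every monotone code $L$,*

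$$L^O(c)\le\Lambda(c)+Cr(c)\lambda^2\qquad\text{and}\qquad L(c)\ge\Lambda(c)-Cr(c)\lambda^2.$$

*In particular, $L^O(c)\le L(c)+2Cr(c)\lambda^2$.*

*Proof.* See Appendix A.3. □

To compare this with (2), let $g$ be the geometric law with mean $n/m$. Stirling's formula gives $\log|\mathcal C|=mH(g)+O(\lambda)$, and $H(g)-H(\hat p)=KL(\hat p\|g)$. Hence

$$\delta(c)\le-m\,KL(\hat p\|g)+O(r(c)\lambda^2),\tag{6}$$

while every monotone code obeys the reverse inequality, with an error of the same order. No condition on the data or on the ratio $n/m$ is needed. The competitor $L$ may even be chosen after seeing $c$.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n$ and $m$ and every code $L$, some $c\in\mathcal C$ and some monotone code $L'$ satisfy*

$$L(c)\ge L'(c)+\tfrac1{80}\min(m^{1/5},n^{1/6})-C\lambda.$$

*Proof.* See Appendix A.4. □

Taking $n=m^2$, then $n=m$, shows that neither exponent of Theorem 2 can be lowered by any code.

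### 3.4 Discussion

#### 3.4.1 Selecting the best ordered model

Apart from the constant $\log m!$, the criterion in (4) is a sum of terms that each depend on two consecutive thresholds. It is therefore minimized exactly by a shortest path in an acyclic graph with $n+2$ vertices.

The proof of Theorem 2 remains valid when the positive thresholds are restricted to observed counts. There are at most $\min(m,\sqrt{2n})$ distinct positive counts, so this version needs $O(\min(m^2,n))$ evaluations of $W_k$.

#### 3.4.2 Relation with alternative codes

The ordered code can be much shorter than all monotone codes. Fix $(\alpha,\beta)$ and let $n\ge m$. Suppose that $\beta m$ outcomes share $\alpha n$ occurrences equally, and that the others share the rest equally. Placing thresholds at the two observed counts gives $W_k=1$ for all $k$, so $L^O(c)\le mH(\beta)+18\lambda$. On the other hand, $U(c)=\mathcal A$. By (3) and (9) below, every monotone code needs at least $(m-1)\log(n/m)-O(m)$ nats.

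The code can be viewed as an MDL histogram of the counts (Rissanen et al., 1992) that also records the total of each bin. Encoding thresholds at an adaptive precision follows the idea of granularity of Zelaya Mendizábal et al. (2023).

Priors that favor balanced counts fall outside Proposition 1. Examples are Dirichlet priors with parameter above $1$ and the layered prior of depth zero. Any fixed mixture of them can be combined with $L^O$ at a cost of $\log2$.

## 4 Conclusion

Ordering the groups of a hierarchical code by frequency yields the best gain that can be guaranteed from the proportions $(\alpha,\beta)$. With more groups, the same code matches every monotone code on every data set, up to an error with optimal exponents. A factor $\log^2(n+m)$ remains between the main terms of Theorems 2 and 3. We have not optimized the constants or evaluated the code experimentally.

## A Proof of theorems

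### A.1 Proof of Proposition 1

By Section 2.2, a code that extends to a symmetric concave function is monotone.

1. Place the outcomes at the leaves of a tree. An internal node with $d$ children and total count $N$ costs $\log\binom{N+d-1}{d-1}=\sum_{i=1}^{d-1}\log(1+N/i)$, which is concave in $c$. The minimum of the total cost over trees is concave. It is symmetric because the prior is label-invariant.

2. The NML length of $c$ is a constant minus $\sum_j\log(c_j^{c_j}/c_j!)$. The sequence $\log(x^x/x!)$ is convex, since its increments $x\log(1+1/x)$ increase from the value $0$ at $x=0$.

3. For a prior density $f$, the quantity $e^{-L(c)}$ is a constant times $Ef(\theta)$, with $\theta\sim\mathrm{Dirichlet}(c_1+1,\dots,c_m+1)$. Suppose $c_1\ge c_2\ge1$ and move one occurrence from outcome 2 to outcome 1. The vector $(\theta_1+\theta_2,\theta_3,\dots,\theta_m)$ keeps its law and is independent of $V=|\log(\theta_1/\theta_2)|$. Given this vector, $f$ is nondecreasing in $V$, by symmetry and convexity. The density of $V$ is proportional to
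$$\cosh\big((c_1-c_2)v/2\big)\cosh(v/2)^{-(c_1+c_2+2)}.$$
The move multiplies it by an increasing function of $v$, so $Ef(\theta)$ does not decrease.

   The Dirichlet density with parameter at most $1$ is log-convex, hence convex. In a layered prior of positive depth, $\theta_j\propto w_jE_j$, where the $E_j$ are independent standard exponentials and $w$ is an independent exchangeable positive vector. Given $w$, the density is $(m-1)!\,(\prod_jw_j)^{-1}(\sum_j\theta_j/w_j)^{-m}$. This is convex in $\theta$, and its average over $w$ is convex and symmetric.

Mixtures and minima preserve the inequalities that define monotonicity. □

### A.2 Proof of Theorem 1

A log-convex law is strictly decreasing, since it is summable.

**Lemma 1.** *Fix thresholds, a vector $c$ and a log-convex law $q$. Suppose that, for each nonempty group, $\log q$ is affine between the least and the greatest count of $c$ in that group. Then $|\mathrm{cell}|\le1/q(c)$. If all $K$ groups are nonempty, then also $|\mathrm{cell}|\le(m\,q(0))^K/q(c)$.*

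*Proof.* For each group, there is an affine minorant of $\log q$ that is exact at the counts of $c$ in the group. Its sum over the group depends only on $(m_k,N_k)$. Thus $q(c')\ge q(c)$ throughout the cell, and $|\mathrm{cell}|\,q(c)$ is at most the probability that $m$ independent draws from $q$ fall in the cell. This proves the first bound.

For the second, designate one member of each group, in at most $m^K$ ways. Within the cell, the other entries determine these $K$ entries. The probability is therefore at most $m^Kq(0)^K$. □

**Upper bound in (a).** We may assume that $m$ is large, because $\delta\le\log2$ and $I$ is bounded. Let $s$ maximize $G$. It is bounded away from $1$, since $G(0)=0$ and $G(s)\to-\infty$ uniformly as $s\to1$. Put

$$\mu=\frac nm,\qquad a=\frac1{1-s\alpha},\qquad z=\log\frac{1-s\beta}{\beta(1-s)}>0,\qquad t=\Big\lceil\frac{n\lceil mz/a\rceil}{m^2}\Big\rceil.$$

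Then $1\le t\le n$, $\tau(t)=O(\log m)$ and $0\le t-\mu z/a\le1+\mu/m$. Consider the log-convex law

$$q(x)=Z^{-1}\exp\Big(-\frac a\mu\big(x-s(x-t)_+\big)\Big).$$

Comparison with an integral gives

$$\frac\mu a\le Z\le1+\frac\mu a\Big(1+\frac{se^{-z}}{1-s}\Big)=1+\frac{\mu(1-s\alpha)}{1-s\beta}.$$

For $c\in\mathcal A$ we have $\sum_j(c_j-t)_+\ge\alpha n-\beta mt$. Hence

$$-\log q(c)\le m\Big(\log Z+1+\frac{s\beta at}\mu\Big)\le m\big(1+\log\mu-G(s)\big)+O(1+m^2/n).\tag{7}$$

Use the single threshold $t$ if it produces two nonempty groups, and $K=1$ otherwise. The header costs $(K-1)\log n+O(\log m)$. Since $m\,q(0)\le am^2/n$, Lemma 1 gives

$$L^O(c)\le-\log q(c)-\log n+O(\log m).$$

Also, $\log|\mathcal C|\ge\log\frac{n^{m-1}}{(m-1)!}=m(1+\log\mu)-\log n+O(\log m)$. Together with (7), this proves the upper bound.

**Lower bound in (a).** We use a classical large deviation argument for order statistics (see Groeneboom et al., 1979, for general results). Put $w(v)=\min(1,\beta/v)$ and $y=s/(1-s\alpha)$. Direct integration gives

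$$G(s)=\int_0^1\log\frac{1-sw(v)}{1-s\alpha}\,dv=\int_0^1\log\big(1-y(w(v)-\alpha)\big)\,dv.\tag{8}$$

Every code has $\max_{\mathcal A}L\ge\log|\mathcal A|$, so it suffices to prove

$$\log\frac{|\mathcal A|}{|\mathcal C|}\ge-mI(\alpha,\beta)-O(\log m+m^2/n).\tag{9}$$

If $m/n\ge(1-\alpha)/2$, then $\log|\mathcal C|=O(m)=O(m^2/n)$ and (9) holds. Otherwise, put $\alpha'=\alpha+m/n$, which is bounded away from $1$.

Cut $[0,n]$ at $m-1$ independent uniform points. Let $P$ be the probability that the $\beta m$ longest pieces have total length at least $\alpha'n$. Rounding the cut points down changes each length by less than $1$, so on this event it yields a vector of $\mathcal A$. Each vector comes from a set of ordered cut points of volume at most $1$. Therefore

$$|\mathcal A|\ge P\frac{n^{m-1}}{(m-1)!}\ge Pe^{-m^2/n}|\mathcal C|.$$

Since $P\ge(1-\alpha')^{m-1}$, we may again assume that $m$ is large.

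The lengths are proportional to $m$ independent standard exponentials. The decreasing rearrangement of these has the law of $(\sum_{i=j}^mE_i/i)_{j\le m}$, where the $E_i$ are independent standard exponentials (Rényi, 1953). Thus

$$P=\Pr(S\ge0),\qquad S=\sum_{i=1}^m\big(w(i/m)-\alpha'\big)E_i.$$

Put $\Psi(y)=-\log Ee^{yS}=\sum_i\log(1-y(w(i/m)-\alpha'))$. Let $y=s/(1-s\alpha')$ maximize $\Psi$ over $0\le s<1$. As $0\le\Psi(y)\le m(\beta\log(1-s)-\log(1-\alpha'))$, this $s$ is bounded away from $1$. Comparing the monotone Riemann sum $\Psi(y)$ with (8) gives

$$\Psi(y)\le mI(\alpha',\beta)+O(1)\le mI(\alpha,\beta)+O(1+m^2/n).$$

Change the probability measure by the density $e^{yS+\Psi(y)}$. The $E_i$ remain independent exponentials, with rates bounded above and away from zero. The sum $S$ now has variance $\Theta(m)$. Its mean $-\Psi'(y)$ is zero if $y>0$ and nonnegative if $y=0$.

By the Berry-Esseen inequality, for a large enough constant $b$, the event $0\le S-ES\le b$ has probability $\Omega(m^{-1/2})$ under the new measure. On this event, $S\ge0$ and $yS\le yb=O(1)$. Changing back gives $P\ge\Omega(m^{-1/2})e^{-\Psi(y)}$, which proves (9).

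**Proof of (b).** Take $s=\frac{\alpha-\beta}{\alpha(1-\beta)}\in(0,1)$ and $u=s\beta$. Then $1-s\alpha=\frac{1-\alpha}{1-\beta}$ and $\beta-u=\frac{\beta^2(1-\alpha)}{\alpha(1-\beta)}$. Substitution in (5) gives

$$G(s)-KL(\beta\|\alpha)+H(\beta)=(1-u)\,H\Big(\frac{1-\beta}{1-u}\Big)>0.$$

The last integral in (8) is concave in $y$ and vanishes at $y=0$. Its maximum is thus positive exactly when its derivative at $0$ is positive. This derivative is $\alpha-\int_0^1w=\alpha-\beta(1+\log\frac1\beta)$.

**Proof of (c).** Let $c\in\mathcal A$ and let $t$ be its $(\beta m)$-th largest count. Use those of the thresholds $t$ and $t+1$ that lie in $\{1,\dots,n\}$. The sum of the $\beta m$ largest entries is constant on the resulting cell, so the cell lies in $\mathcal A$. Hence $L^O(c)\le\log|\mathcal A|+18\lambda$. □

### A.3 Proof of Theorem 2

Fix $c$. All constants in this section are absolute. For a function $\varphi$ on $\mathbb N$, put $\Delta\varphi(t)=\varphi(t-1)-2\varphi(t)+\varphi(t+1)$. The points $t\ge1$ where $\Delta\varphi(t)\ne0$ are the *knots* of $\varphi$.

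#### A.3.1 The best log-convex law

The next lemma adapts the perturbation argument used for log-concave estimators (Dümbgen and Rufibach, 2009; Balabdaoui et al., 2013).

**Lemma 2.** *The minimum $\Lambda(c)$ is attained by a law $p=e^\varphi$ such that all knots of $\varphi$ are smaller than $\max_jc_j$. If $X\sim p$, then:*

1. *$mEX=n$, and $mE\min(X,t)\le F_c(t)$ for all $t\in\mathbb N$;*
2. *$mE\chi(X)=\sum_j\chi(c_j)$ whenever all knots of $\chi$ are knots of $\varphi$; in particular $\Lambda(c)=mH(p)$;*
3. *$\varphi(t)\ge-2\lambda$ at every knot $t$ of $\varphi$.*

*Proof.* Let $x^*=\max_jc_j$. Replacing $\varphi$ beyond $x^*$ by the continuation of its segment on $[x^*-1,x^*]$ can only lower it. After renormalization, the likelihood has not decreased. We may therefore restrict attention to laws of this form, which are determined by $\varphi(0),\dots,\varphi(x^*)$.

When the likelihood exceeds a positive constant, these values are bounded, and normalization keeps the last slope away from zero. A maximizer exists by compactness.

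Let $\psi$ have at most linear growth, with $\varphi+\epsilon\psi$ convex for small $\epsilon>0$. Differentiating the log-likelihood of the law proportional to $e^{\varphi+\epsilon\psi}$ at $\epsilon=0$ gives $\sum_j\psi(c_j)\le mE\psi(X)$. The choices $\psi(x)=\pm x$ and $\psi(x)=-\min(x,t)$ prove 1.

At a knot $t$, the choice $\psi(x)=\min(x,t)$ is also allowed, so equality holds in 1. Each $\chi$ in 2 is an affine function plus a linear combination of these functions $\min(x,t)$. This proves 2.

Subtracting the inequality at $t-1$ from the equality at a knot $t$ gives $m\Pr(X\ge t)\ge|\{j:c_j\ge t\}|\ge1$. By Markov's inequality, $m\Pr(X\ge2n)\le1/2$. As $p$ decreases, $p(t)\ge1/(4nm)\ge e^{-2\lambda}$. □

For $0\le i\le\log_2n$, define the *scale* $S_i=\{x\in\mathbb N:2^i\le x<2^{i+1},\ x\le n\}$, and put

$$\nu_i=m\,p(S_i),\qquad k_i=\min\big(2^i,\lceil(\lambda\nu_i)^{1/5}\rceil\big),\qquad D=\sum_ik_i.$$

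There are at most $3\lambda$ scales. Lemma 2 with $t=1$ gives $\sum_i\nu_i\le m_+$, so Hölder's inequality yields $D=O(\lambda m_+^{1/5})$. Markov's inequality gives $\nu_i\le n2^{-i}$, and summing two geometric series yields $D=O(\lambda+(\lambda n)^{1/6})$. Thus

$$D+\lambda=O(r(c)\lambda).\tag{10}$$

**Lemma 3.** *Give the points of $S_i$ nonnegative weights with total at most $V>0$, and let $k\ge1$ be an integer. Then $S_i$ splits into at most $3k$ intervals of diameter less than $2^i/k$, each of which is a singleton or has weight at most $V/k$.*

*Proof.* Cut $[2^i,2^{i+1})$ into $k$ equal half-open parts. Then, for each $1\le l<k$, isolate the first point, if any, at which the cumulative weight reaches $lV/k$. □

When $k\ge k_i$, an interval with more than one point can occur only if $k_i<2^i$. In that case $\lambda\nu_i\le k_i^5$.

#### A.3.2 Upper bound for the ordered code

If $\varphi$ has no knot, apply Lemma 1 with $K=1$ and $q=p$. Otherwise, let $t^*$ be its last knot.

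The function $\sigma(x)=\varphi(x-1)-\varphi(x)$ is positive and nonincreasing. For $2^i\le t^*$, put $v_i=2^i\sigma(2^i)$. Then $v_0=\varphi(0)-\varphi(1)$, and $v_i\le2(\varphi(2^{i-1})-\varphi(2^i))$ for $i\ge1$. By Lemma 2,

$$\sum_iv_i\le2\big(\varphi(0)-\varphi(t^*)\big)\le4\lambda.$$

The weights $\Delta\varphi(t)=\sigma(t)-\sigma(t+1)$ have total at most $v_i2^{-i}$ on $S_i$. Apply Lemma 3 to them with $k=k_i+\lceil v_i\rceil$, and retain the first and last knot of each interval that contains a knot. This retains $O(D+\lambda)$ knots, including $t^*$.

Let $\chi$ agree with $\varphi$ at $0$, at the retained knots and beyond $t^*$, and be affine in between. Then $\chi$ is convex and $d=\chi-\varphi\ge0$. The function $d$ vanishes except between two retained knots of the same interval. There it is at most the diameter of the interval times its weight, so $d\le v_i/k^2\le1$.

On a scale where $d$ is not identically zero, it follows that

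$$mE[d(X)^2;\,X\in S_i]\le\frac{\nu_i(4\lambda)^2}{k_i^4}\le16\lambda k_i.$$

Let $q$ be the law proportional to $e^\chi$. Its normalizing constant is $Ee^{d(X)}$. Since all knots of $\chi$ are knots of $\varphi$, Lemma 2 gives

$$\begin{aligned}-\log q(c)&=\Lambda(c)-mEd(X)+m\log Ee^{d(X)}\\&\le\Lambda(c)+mE\big[e^{d(X)}-1-d(X)\big]\\&\le\Lambda(c)+mE[d(X)^2]\ \le\ \Lambda(c)+16\lambda D.\end{aligned}$$

Take the retained knots as thresholds. By Lemma 1, $L^O(c)\le\Lambda(c)+O((D+\lambda)\lambda)$. With (10), this is the first inequality of the theorem.

Raising each positive threshold to the least observed count at or above it leaves the nonempty groups unchanged, so Lemma 1 still applies. This justifies the restricted search of Section 3.4.1.

#### A.3.3 Lower bound for monotone codes

By (3) and (10), it suffices to prove

$$\log|U(c)|\ge\Lambda(c)-O(D\lambda).\tag{11}$$

We construct many vectors whose entries follow $p$ closely, then move each into $U(c)$ by changing $O(D)$ entries.

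**Step 1: blocks.** Apply Lemma 3 to each scale, with weights $m\,p(x)$ and $k=k_i$. This splits $\{1,\dots,n\}$ into at most $3D$ *blocks*. For a block $B$, let $w_B$ be its diameter, $p_B$ the law $p$ conditioned on $B$, and $M_B=\lfloor m\,p(B)\rfloor$. Put $M_0=m-\sum_BM_B$. We claim that

$$\log\frac{m!}{M_0!\prod_BM_B!}+\sum_BM_BH(p_B)\ge\Lambda(c)-O(D\lambda).\tag{12}$$

Let $\eta(x)=x\log(m/x)$. By the chain rule, $\Lambda(c)=mH(p)$ is the sum of $\eta(m\,p(B))+m\,p(B)H(p_B)$ over the blocks, the set $\{0\}$ and the tail $\{x>n\}$.

For the tail, $h=m\Pr(X>n)$ is less than $1$ and the conditional mean is at most $n/h$. The conditional entropy is then at most $1+\log(1+n/h)$, so the tail contributes $O(\lambda)$.

For the other terms, we have $H(p_B)\le\lambda$ and $0\le M_0-m\,p(0)\le3D+1$. Moreover, $\eta$ varies by at most $1+\lambda$ on any unit interval of $[0,m]$. Rounding therefore costs $O(D\lambda)$ in total. The standard bound

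$$\log\frac{m!}{M_0!\prod_BM_B!}\ge\eta(M_0)+\sum_B\eta(M_B)-(3D+1)\log(m+1)$$

completes the proof of (12).

**Step 2: regular samples.** Call a tuple $y\in B^{M_B}$ *regular* if

$$\big|F_y(t)-M_BE_{p_B}\min(X,t)\big|\le w_B\sqrt{2\lambda M_B}\quad\text{for all }t\in\mathbb N.\tag{13}$$

Only the values $1\le t\le n$ need to be checked. By Hoeffding's inequality, $M_B$ independent draws from $p_B$ fail to be regular with probability at most $\epsilon=2ne^{-4\lambda}$. Note that $\epsilon(n+m)\le1$.

For $B\subset S_i$, the right side of (13) is at most $b_i=2^{i+1}k_i$. Indeed, it is zero for a singleton, and otherwise at most $(2^i/k_i)\sqrt{2\lambda\nu_i/k_i}\le\sqrt2\,2^ik_i$.

Let $Y_B$ be such a sample conditioned to be regular, and let $T_B$ be its sum. Splitting the entropy of the unconditioned sample according to regularity gives

$$M_BH(p_B)\le\log2+H(Y_B)+\epsilon m\lambda.$$

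Since $w_B\le\min B$, we have $\sum_BM_Bw_B\le mEX=n$. In particular, $T_B$ takes at most $n+1$ values. Also, the conditioning changes the law by at most $\epsilon$ in total variation. Consequently

$$H(Y_B\mid T_B)\ge M_BH(p_B)-O(\lambda),\qquad\sum_B\big|ET_B-M_BE_{p_B}X\big|\le\epsilon n\le1.\tag{14}$$

**Step 3: coupling the totals.** We prevent the fluctuations of the $T_B$ from accumulating by a counter-monotone coupling, a device known in risk aggregation (Embrechts et al., 2015).

Suppose that two random variables have supports of diameter at most $R$. Realize one as a nondecreasing function and the other as a nonincreasing function of the same uniform variable. Their increments have opposite signs, so the support of their sum also has diameter at most $R$.

List the blocks of $S_i$ from left to right. By (13), each $T_B$ has support of diameter at most $2b_i$. Draw each $T_B$ in turn from its conditional law, under this coupling, given the sum of its predecessors. Each $T_B$ keeps its law, and every partial sum stays within $2b_i$ of its mean. Treat different scales independently.

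Given all the totals, draw the $Y_B$ independently, each from its conditional law given $T_B$. The joint entropy of the $Y_B$ is at least $\sum_BH(Y_B\mid T_B)$. So is the logarithm of the number of their possible joint values.

Now assign $M_B$ of the $m$ positions to each block $B$, fill them in order with $Y_B$, and put zeros in the $M_0$ remaining positions. The blocks are disjoint, so the resulting vector determines both the assignment and the $Y_B$. Let $\mathcal Y\subset\{0,\dots,n\}^m$ be the set of all vectors obtained. By (12) and (14),

$$\log|\mathcal Y|\ge\Lambda(c)-O(D\lambda).\tag{15}$$

For $y\in\mathcal Y$, let $y^i$ be the tuple of its entries in $S_i$, and put $\Phi_i(t)=mE[\min(X,t);X\in S_i]$. We have

$$F_{y^i}(t)\le\Phi_i(t)\quad(t\le2^i),\qquad F_{y^i}(t)\le\Phi_i(t)+7\cdot2^ik_i\quad(t>2^i).\tag{16}$$

The first bound follows from $M_B\le m\,p(B)$. For the second, we bound the excess over $\sum_{B\subset S_i}M_BE_{p_B}\min(X,t)\le\Phi_i(t)$.

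- The blocks with $\max B\le t$ contribute a partial sum of the $T_B$. By the coupling and (14), their excess is at most $2b_i+1$.
- The blocks with $\min B>t$ have no excess.
- At most one block remains, and its excess is at most $b_i$ by (13).

The total is at most $3b_i+1\le7\cdot2^ik_i$.

**Step 4: correction.** For each $i$, replace $7k_i$ entries of $y^i$ by zero, or all of them if there are fewer. Each replacement lowers $F_{y^i}(t)$ by at least $2^i$ when $t>2^i$. By (16) and Lemma 2, the resulting vector $y'$ satisfies

$$F_{y'}(t)\le\sum_i\Phi_i(t)\le mE\min(X,t)\le F_c(t)\quad\text{for all }t\in\mathbb N.$$

In particular, its sum is at most $n$. Add the deficit to a largest entry of $y'$, whose value we call $x$, to obtain $y''\in\mathcal C$.

For $t\le x$, we have $F_{y''}(t)=F_{y'}(t)\le F_c(t)$. For $t>x$,

$$F_{y''}(t)=\min\big(n,\ F_{y'}(x)+t-x\big)\le F_c(t),$$

because $F_c$ grows by at least $1$ at each step until it reaches $n$. Thus $y''\in U(c)$.

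The vectors $y$ and $y''$ differ in at most $7D+1$ entries. Therefore $|\mathcal Y|\le|U(c)|\,(m(n+1))^{7D+1}$, and (15) gives (11). □

### A.4 Proof of Theorem 3

For a log-convex law $p$, the function $c'\mapsto-\log p(c')$ is a monotone code. For each $c$, some monotone code therefore has length $\Lambda(c)$ at $c$. Put $k=\lfloor\min(m^{1/5},n^{1/6})/10\rfloor$. By Kraft's inequality for $L$, it suffices to show that

$$\log\sum_{c\in\mathcal C}e^{-\Lambda(c)}\ge k/8-O(\lambda).\tag{17}$$

For $k=0$, this follows from $\Lambda(c)\le-\log g(c)=\log|\mathcal C|+O(\lambda)$.

Let $k\ge1$. We use the usual hypercube construction. Put $\vartheta=10^4k^5/(m-1)\le1/5$ and $\epsilon=1/(3k^2)$. For $\omega\in\{0,1\}^k$, extended by $\omega_x=0$ for $x>k$, define

$$p_\omega(x)=\vartheta k^2(x+k)^{-3}e^{\epsilon\omega_x}\qquad(x\ge1),$$

and give the remaining mass to $0$.

The displayed masses sum to at most $\vartheta$. Hence $p_\omega(0)\ge\vartheta/k$, which is the value of the formula at $x=0$ with $\omega_0=0$. The second difference of $-3\log(x+k)$ is positive, and is at least $3/(4k^2)\ge2\epsilon$ for $1\le x\le k$. Thus $p_\omega$ is log-convex.

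Draw $m-1$ independent values from $p_\omega$. Their expected sum is at most $2(m-1)\vartheta k=2\cdot10^4k^6\le n/50$.

For $1\le x\le k$, the number of draws equal to $x$ is binomial with mean $u_xe^{\epsilon\omega_x}$, where $u_x=10^4k^7(x+k)^{-3}\ge1250k^4$. Estimate $\omega_x$ by comparing this number with $u_x(1+\epsilon/2)$. By Chebyshev's inequality, the error probability is at most $8/(u_x\epsilon^2)<1/16$.

Let $\mathcal B_\omega$ be the set of samples with sum at most $n$ for which the estimate differs from $\omega$ in at most $k/4$ coordinates. By Markov's inequality, $\mathcal B_\omega$ has probability at least $1/2$ under $p_\omega$. Each sample belongs to at most $e^{kH(1/4)}$ of these sets. Since $\log2-H(1/4)>1/8$,

$$\sum_{y\in\mathbb N^{m-1}:\ \sum_jy_j\le n}\ \max_\omega p_\omega(y)\ge2^{k-1}e^{-kH(1/4)}\ge\tfrac12e^{k/8}.$$

Complete each such $y$ to a vector $c\in\mathcal C$ by a last entry. Let $\gamma$ be the geometric law with mean $n$, which is at least $1/(e(n+1))$ on $\{0,\dots,n\}$. Sums of log-convex functions are log-convex, so the law $(1-\frac1m)p_\omega+\frac1m\gamma$ is allowed in the definition of $\Lambda$. It gives

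$$e^{-\Lambda(c)}\ge\frac{p_\omega(y)}{e^2m(n+1)}.$$

Maximizing over $\omega$ and summing over $y$ proves (17). □

## References

Acharya, J., Das, H., Jafarpour, A., Orlitsky, A., and Suresh, A. T. (2013). Tight bounds for universal compression of large alphabets. In *IEEE International Symposium on Information Theory*.

Balabdaoui, F., Jankowski, H., Rufibach, K., and Pavlides, M. (2013). Asymptotics of the discrete log-concave maximum likelihood estimator and related applications. *Journal of the Royal Statistical Society B*, 75.

Boullé, M. (2018). Hierarchical two-part MDL code for multinomial distributions. *International Journal of Approximate Reasoning*, 103.

Chakravarty, A., Orlin, J., and Rothblum, U. (1985). Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment. *Operations Research*, 33.

Dümbgen, L. and Rufibach, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: basic properties and uniform consistency. *Bernoulli*, 15.

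Embrechts, P., Wang, B., and Wang, R. (2015). Aggregation-robustness and model uncertainty of regulatory risk measures. *Finance and Stochastics*, 19.

Feder, M., Fogel, Y., Urbanke, R., and Shoshani, I. (2026). A layered simplex architecture for large alphabets. arXiv:2608.19908.

Groeneboom, P., Oosterhoff, J., and Ruymgaart, F. (1979). Large deviation theorems for empirical probability measures. *Annals of Probability*, 7.

Grünwald, P. (2007). *The Minimum Description Length Principle*. MIT Press.

Hutter, M. (2013). Sparse adaptive Dirichlet-multinomial-like processes. In *Conference on Learning Theory*.

Marshall, A., Olkin, I., and Arnold, B. (2011). *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition.

Orlitsky, A., Santhanam, N., and Zhang, J. (2004). Universal compression of memoryless sources over unknown alphabets. *IEEE Transactions on Information Theory*, 50.

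Peixoto, T. (2017). Nonparametric Bayesian inference of the microcanonical stochastic block model. *Physical Review E*, 95.

Rényi, A. (1953). On the theory of order statistics. *Acta Mathematica Academiae Scientiarum Hungaricae*, 4.

Rissanen, J., Speed, T., and Yu, B. (1992). Density estimation by stochastic complexity. *IEEE Transactions on Information Theory*, 38.

Yang, X. and Barron, A. (2017). Minimax compression and large alphabet approximation through Poissonization and tilting. *IEEE Transactions on Information Theory*, 63.

Zelaya Mendizábal, V., Boullé, M., and Rossi, F. (2023). Fast and fully-automated histograms for large-scale data sets. arXiv:2212.13524.
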